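# Transitory shocks and persistent tastes in aggregate dynamic discrete choice

Claude

*Autonomous unpublished manuscript*

## 1 Model set up

In this section we describe a population of forward-looking agents and the aggregate data it generates. The framework is the mixed model of Rosaia (2019), who shows that mean payoffs can be recovered from steady state frequencies when the distributions of the unobservables are given. We ask whether those distributions can be recovered as well. In a static problem they cannot, because only the sum of a persistent taste and a transitory shock matters for choice.

We prove that dynamics reverses this conclusion. Under conditions on the transitions that hold in standard models, **a single aggregate market share, known as a function of payoffs, determines both the distribution of persistent tastes and the distribution of transitory shocks** (Theorems 13 and 14). In a finite mixture it determines the number of types, their weights, their tastes and each type's own shock distribution. No agent is observed twice, and the shocks need not belong to a parametric family. The proofs rest on an exact formula for the Fourier transform of the long-run surplus (Theorem 9). Some restriction on tastes is indispensable: without one, any two shock distributions can be made observationally equivalent (Theorem 20).

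There is a set $X$ of $n$ states. State $x$ has a finite set $A(x)$ of at least two actions, and $D=\{(a,x):a\in A(x)\}$. For $v\in\mathbb R^D$ we write $v_x\in\mathbb R^{A(x)}$ for its block at $x$, and $v(x)=\sum_a v_{a,x}$. Action $a$ leads from $x$ to $y$ with known probability $p_a(y|x)$ and pays

$$u_{a,x}+\eta_{a,x}+\epsilon_a .$$

The vector $u$ is common to all agents and varies across markets. The taste $\eta$ is drawn once for each agent. The shock $\epsilon$ is drawn before each choice from $q(\cdot|x)$, independently of the past, as in Rust (1987). Agents maximize their long-run average payoff. Discounting is treated in Section 2.1.

**Assumption 1.** *Any state can be reached from any other with positive probability under some sequence of actions.*

**Assumption 2.** *Each $q(\cdot|x)$ has a positive density on $\mathbb R^{A(x)}$, mean zero, and $\mathrm E\,e^{c|\epsilon|}<\infty$ for some $c>0$.*

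Here $|\cdot|$ is the $\ell^1$ norm. The zero mean is a normalization, since means can be moved into $\eta$. The static surplus

$$W_x(v)=\mathrm E_{q(\cdot|x)}\max_{a}(v_a+\epsilon_a)$$

is $C^1$, and its gradient is the strictly positive vector of choice probabilities. It satisfies $W_x(v+t\mathbf 1)=W_x(v)+t$ and $W_x(v)\ge\max_a v_a$, and it is strictly convex in every direction other than $\mathbf 1$.

Knowing $W_x$ is equivalent to knowing the joint law of the differences $\epsilon_a-\epsilon_{a'}$, so we regard shock distributions with the same $W_x$ as equal. Call $q$ *analytic* if every $W_x$ is real analytic. This covers logit, nested logit, probit, and any shock with an independent nondegenerate normal component.

### 1.1 Outcomes and populations

Call $\xi\in\mathbb R^D$ a *flow* if $\xi(y)=\sum_{a,x}p_a(y|x)\xi_{a,x}$ for every $y$. The set $\mathscr M$ of steady state outcomes consists of the nonnegative flows of total mass one. By Assumption 1 it contains a strictly positive element $\mu^0$.

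Let $T$ be the space of flows of total mass zero, and $\mathrm{pr}$ the orthogonal projection onto $T$. The orthogonal complement of $T$ is

$$N=\big\{\big(w+\psi(x)-p_a(x)\psi\big)_{a,x}:\ w\in\mathbb R,\ \psi\in\mathbb R^X\big\},\qquad p_a(x)\psi=\sum_y p_a(y|x)\psi(y).$$

Let $\mu_q(u)\in\mathscr M$ be the outcome of an agent with shocks $q$ and payoffs $u$. Adding an element of $N$ to $u$ does not change behavior (Lemma 6). Hence, until Section 4, tastes are taken to lie in $T$.

**Definition 3.** A *population* is a distribution of pairs $(q,\eta)$ made of finitely many *segments*. Segment $k$ has weight $\pi_k$, shocks $q_k$ and taste distribution $F_k$. The aggregate outcome is

$$\bar\mu(u)=\sum_k\pi_k\int\mu_{q_k}(u+\eta)\,F_k(\mathrm d\eta).$$

A *market share* is a function $u\mapsto b\cdot\bar\mu(u)$, for a known $b\in\mathbb R^D\setminus N$.

The condition on $b$ only says that $b\cdot\mu$ is not constant on $\mathscr M$. The frequency of one action is the leading example. We take a market share as known. Recovering demand from data with endogenous prices is a separate step (see Berry and Haile 2014).

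### 1.2 Conditions on the transitions

For $\xi\in\mathbb R^D$ define the $n\times n$ matrix

$$L(\xi)_{x,y}=\xi(x)1\{x=y\}-\sum_a\xi_{a,x}\,p_a(y|x).$$

Its rows sum to zero, so the cofactors in row $x$ have a common value $\tau_x(\xi)$. If $\xi$ is a flow the columns also sum to zero, and all cofactors have a common value $\tau(\xi)$. This is Kirchhoff's spanning tree polynomial. We set $\tau=1$ when $n=1$.

**Definition 4.** The *rank condition* holds if $\tau$ does not vanish identically on $T$.

**Definition 5.** For $y\ne x$ let $V_{x,y}=\{\xi_x:\xi\in T,\ \xi_y=0\}$. State $x$ is *free* if:

1. $\{\xi_x:\xi\in T\}=\mathbb R^{A(x)}$;
2. each $V_{x,y}$ is $\mathbb R^{A(x)}$ or a hyperplane, and the normals of these hyperplanes, one for each such $y$, are linearly independent.

Roughly, the frequencies at a free state can be moved while those at any one other state are held fixed. The state of a static problem is not free. Section 3.4 verifies both conditions for switching costs, entry and exit, and engine replacement.

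## 2 The long-run surplus

In this section we compute the Fourier transform of the optimal average payoff. It splits into one factor for the transitions and one factor for the shocks at each state.

### 2.1 Optimality conditions and discounting

Fix a state $x_0$. Write $z=(w,\psi)\in\mathbb R^n$, where $\psi(x_0)=0$ and $w$ occupies coordinate $x_0$, and put

$$(Bz)_{a,x}=w+\psi(x)-p_a(x)\psi .$$

The range of $B$ is $N$, and $\mu\cdot Bz=w$ for all $\mu\in\mathscr M$. For $\xi\in\mathbb R^D$ let $B_\xi$ be the square matrix defined by $(B_\xi z)_x=\xi_x\cdot(Bz)_x$. Expanding along column $x_0$ gives

$$\Delta(\xi):=\det B_\xi=\sum_x\xi(x)\tau_x(\xi). \tag{1}$$

Row $x$ of $B_\xi$ depends only on $\xi_x$, so **$\Delta$ is linear in each block $\xi_x$**.

If $\sigma$ is a strictly positive system of choice probabilities, its transition matrix $P_\sigma$ is irreducible. The proper principal minors of $L(\sigma)=I-P_\sigma$ are then positive, so $\Delta(\sigma)>0$. In particular $B$ is injective. Finally, set

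$$K_x=\{v:W_x(v)\le0\},\qquad K=\prod_xK_x,\qquad S=\prod_x\partial K_x .$$

The Bellman equation of the average payoff problem (Rosaia 2019, Theorem 13) says that $u-Bz\in S$. We prove the facts about it that we need.

**Lemma 6.** *For every $u$ there is a unique $z(u)=(w(u),\psi(u))$ such that $v(u):=u-Bz(u)\in S$. The map $z$ is $C^1$, and analytic if $q$ is. It satisfies*

$$z(u+Bz')=z(u)+z',\qquad w(u)=\min\{w:u-Bz\in K\},\qquad\nabla w(u)=\mu_q(u),$$

*where $\mu_q(u)$ is the steady state generated by the choice probabilities $\sigma_x=\nabla W_x(v_x(u))$.*

*Proof.* The convex program in the statement is strictly feasible. Its constraints imply $Bz\ge u$, and $\mu^0\cdot Bz=w$, so its sublevel sets are compact and it has a solution. The Kuhn–Tucker conditions say that the multipliers form a stationary distribution $\lambda$ of $P_\sigma$. Since $\lambda>0$, all constraints bind. This proves existence.

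If $z$ and $z'$ both solve the Bellman equation, convexity gives $B_\sigma(z-z')\le0$, with $\sigma$ evaluated at $z$. Averaging against $\lambda$ gives $w\le w'$, and by symmetry $w=w'$. Hence $B_\sigma(z-z')=0$ and $z=z'$. Uniqueness gives the translation rule, and the implicit function theorem gives regularity. Differentiating the Bellman equation gives $\sigma_x\cdot\mathrm du_x=(B_\sigma\mathrm dz)_x$, and averaging against $\lambda$ gives $\nabla w=\mu_q$. $\square$

Discounted problems fit into this setting by a standard reduction. Let agents discount by a known $\beta\in(0,1)$ and start from a known distribution $\nu$, independent of their type. Set

$$p^\beta_a(y|x)=\beta p_a(y|x)+(1-\beta)\nu(y).$$

If $(w,\psi)$ solves the Bellman equation for $p^\beta$, then $\psi-\nu\cdot\psi+w/(1-\beta)$ solves the discounted Bellman equation for $p$, with the same choice probabilities. The steady state under $p^\beta$ is

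$$(1-\beta)\sum_{t\ge0}\beta^t\Pr(a_t=a,\ x_t=x).$$

So all our results, applied to $p^\beta$, cover discounted agents whose aggregate shares are followed from a common starting date. They do not cover data consisting only of the limiting shares of such agents.

### 2.2 Representation

By Lemma 6, payoffs can be written uniquely as $u=v+Bz$ with $v\in S$. This is the inversion of Hotz and Miller (1993), in the normalization of Chiong, Galichon and Shum (2016). We use it as a change of variables, in the manner of the Kac–Rice formula. Its Jacobian is multilinear, which lets us integrate state by state.

For a polynomial $P$ on $\mathbb R^D$, let $P(\partial)$ be the corresponding differential operator. For $I\subseteq D$ let $\partial_I=\prod_{d\in I}\partial_d$.

**Lemma 7.** *For every $\Psi\in C_c^\infty(\mathbb R^D\times\mathbb R^n)$,*

$$\int\Psi(u,z(u))\,\mathrm du=\iint1_K(u-Bz)\,\Delta(\partial_u)\Psi(u,z)\,\mathrm du\,\mathrm dz. \tag{2}$$

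*Proof.* Write vectors in $\mathbb R^{A(x)}$ as $r_x+t_x\mathbf 1$, where $r_x$ vanishes at a reference action. These coordinates preserve volume, and $\hat v_x(r)=r_x-W_x(r_x)\mathbf 1$ parametrizes $\partial K_x$. By Lemma 6 the map $(r,z)\mapsto\hat v(r)+Bz$ is a $C^1$ bijection onto $\mathbb R^D$.

Let $\sigma_x=\nabla W_x(r_x)$. Describe a tangent vector $\mathrm du$ by its $r$-part and the numbers $\sigma_x\cdot\mathrm du_x$. These linear coordinates also preserve volume. Since $\sigma_x\cdot\mathrm d\hat v_x=0$, the differential is block triangular with diagonal blocks $I$ and $B_\sigma$. The left side of (2) therefore equals

$$\iint\Psi(\hat v(r)+Bz,z)\,\Delta(\sigma(r))\,\mathrm dr\,\mathrm dz. \tag{3}$$

For a test function $\phi$ on $\mathbb R^{A(x)}$ we have

$$\int\phi(\hat v_x(r))\,\sigma(a|x)\,\mathrm dr_x=\int_{K_x}\partial_a\phi. \tag{4}$$

For a non-reference action, this follows by differentiating $\int_{-\infty}^{-W_x(r_x)}\phi(r_x+t\mathbf 1)\,\mathrm dt$ in $r_{a,x}$ and integrating over $r_x$. The sum of (4) over all actions is the fundamental theorem of calculus in $t$, so (4) also holds for the reference action.

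Each monomial of $\Delta(\sigma)$ contains exactly one probability from each state. Applying (4) to each block turns (3) into the right side of (2). $\square$

### 2.3 Factorization

Define a Schwartz distribution $G=\bigotimes_xG_x$ by $G(\phi)=\int_K\partial_D\phi$. Each $G_x$ is supported on $\partial K_x$, so $G$ is supported on $S$. Although $S$ is unbounded, $G$ has thin tails.

**Lemma 8.** *There are $c>0$ and functions $\chi_I$ on $(-\infty,0]^I$, for $\emptyset\neq I\subseteq D$, such that $\int|\chi_I|e^{c|v_I|}\mathrm dv_I<\infty$ and*

$$G(\phi)=\phi(0)+\sum_{I\ne\emptyset}\int\chi_I(v_I)\,\partial_I\phi(v_I,0)\,\mathrm dv_I. \tag{5}$$

*The same holds for each $G_x$.*

*Proof.* It suffices to treat one state and take products. For $J\subseteq A(x)$ let $W_J(v)=\mathrm E\max_{a\in J}(v_a+\epsilon_a)$, with $W_\emptyset=-\infty$. On $(-\infty,0]^I$ define

$$\chi_I=\sum_{J\subseteq I}(-1)^{|I\setminus J|}1\{W_J\le0\}.$$

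Since $K_x$ lies in the negative orthant, Möbius inversion gives

$$1_{K_x}(v)=1\{v\le0\}\sum_I\chi_I(v_I),\qquad\chi_\emptyset=1. \tag{6}$$

Integrating out the coordinates outside $I$ gives (5).

To bound $\chi_I$, suppose that $\chi_I(v_I)\neq0$, and let $v_a=-r$ be the smallest coordinate of $v_I$. Pairing $J$ with $J\cup\{a\}$ shows that

$$W_J(v)\le0<W_{J\cup\{a\}}(v)\quad\text{for some }J\subseteq I\setminus\{a\}.$$

This $J$ is nonempty because $W_{\{a\}}(v)=v_a\le0$. With $m=\mathrm E|\epsilon|$, the second inequality forces $\max_Jv>-m$. Hence

$$0\le-W_J(v)<W_{J\cup\{a\}}(v)-W_J(v)\le\mathrm E\,(m+2|\epsilon|-r)^+=:\delta(r).$$

The function $W_J$ increases at unit rate in direction $\mathbf 1_J$. So, given $a$ and $r$, the remaining coordinates lie in a subset of $[-r,0]^{I\setminus\{a\}}$ of volume $O((1+r)^{|I|}\delta(r))$. Since $\chi_I$ is bounded and $\delta$ decays exponentially, the claim follows. $\square$

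We use (5) to define $G(\phi)$ whenever the derivatives $\partial_I\phi$, including $\phi$ itself, are $O(e^{c|v|})$. This agrees with the limit obtained from smooth cutoffs. In particular, $G(\phi)=0$ whenever $\phi$ vanishes near $S$. Define

$$\gamma_x(s)=G_x(e^{s\cdot v}),\qquad\gamma(s)=\prod_x\gamma_x(s_x).$$

By Lemma 8, $\gamma_x$ is holomorphic where $\operatorname{Re}s_a>-c$ for all $a$. It grows at most polynomially at imaginary arguments, and $\gamma_x(0)=1$. By (6),

$$\gamma_x(s)=\Big(\prod_as_a\Big)\int_{K_x}e^{s\cdot v}\,\mathrm dv\qquad\text{for }s>0. \tag{7}$$

For a function $f$ on $T$, we write $P(\partial)f$ for the restriction of $P(\partial)(f\circ\mathrm{pr})$ to $T$. It depends only on the restriction of $P$ to $T$. Let $C=\det(B^\top B)^{1/2}$.

**Theorem 9.** *For every Schwartz function $f(t)=\int_Te^{i\xi\cdot t}\tilde f(\xi)\,\mathrm d\xi$ on $T$,*

$$C\int_Tw(t)\,\partial_Df(t)\,\mathrm dt=-\int_T\tau(i\xi)\prod_x\gamma_x(i\xi_x)\,\tilde f(\xi)\,\mathrm d\xi. \tag{8}$$

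*Proof.* In (2) take $\Psi(u,z)=(\partial_D\phi)(u-Bz)g(z)$, where $\phi$ and $g$ are test functions and $\int g=1$. Substitute $u=t+Bz'$ with $t\in T$ on the left. This gives

$$C\int_T(\partial_D\phi)(v(t))\,\mathrm dt=G(\Delta(\partial)\phi). \tag{9}$$

Let $f\in C_c^\infty(T)$ and $\phi(v)=(\mu^0\cdot v)f(\mathrm{pr}\,v)$. The map $t\mapsto v(t)$ is a continuous inverse of $\mathrm{pr}:S\to T$, so the support of $\phi$ meets $S$ in a compact set. Both sides of (9) depend only on $\phi$ near $S$. A cutoff therefore shows that (9) holds for this $\phi$.

For any polynomial $P$, Leibniz's rule gives

$$P(\partial)\phi=(\mu^0\cdot v)\,[P(\partial)f]\circ\mathrm{pr}+[(\mu^0\cdot\nabla P)(\partial)f]\circ\mathrm{pr}.$$

On the left of (9) we have $P(\xi)=\prod_d\xi_d$, of degree at least two. The second term then integrates to zero, and so does $(\mu^0\cdot t)\partial_Df$. Since $\mu^0\cdot v(t)=\mu^0\cdot t-w(t)$, the left side is $-C\int w\,\partial_Df$.

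On the right we have $P=\Delta$. By (1), $\Delta(\xi+t\mu^0)=t\,\tau(\xi+t\mu^0)$ for $\xi\in T$ and $t\in\mathbb R$. Hence $\Delta=0$ and $\mu^0\cdot\nabla\Delta=\tau$ on $T$. The right side is

$$G\big([\tau(\partial)f]\circ\mathrm{pr}\big)=\int_T\tau(i\xi)\gamma(i\xi)\tilde f(\xi)\,\mathrm d\xi,$$

by (5) and Fubini's theorem. Since $w$ is Lipschitz, both sides of (8) are continuous on the Schwartz space, and the result follows by density. $\square$

When $n=1$, Theorem 9 is the classical fact that the top mixed derivative of the surplus is, up to sign, the density of the shock differences (McFadden 1981). For logit shocks, (7) is Dirichlet's integral:

$$\gamma_x(s)=\frac{\prod_a\Gamma(1+s_a)}{\Gamma(1+\sum_as_a)}.$$

In that case (8) has the shape of Whittle's (1955) formula for transition counts.

For a population, define

$$\Lambda(s)=\sum_k\pi_k\,\gamma_k(s)\int e^{-s\cdot\eta}F_k(\mathrm d\eta),$$

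where $\gamma_k$ is computed from $q_k$.

**Corollary 10.** *Under the rank condition, any market share determines $\Lambda(i\xi)$ for all $\xi\in T$.*

*Proof.* By Lemma 6, on $T$ the function $b\cdot\mu_q$ differs by a constant from the derivative of $w$ in direction $\mathrm{pr}\,b$. Integrate by parts, apply (8) to the derivative of $f(\cdot-\eta)$ in this direction, and average over the population. This gives

$$C\int_Tb\cdot\bar\mu(t)\,\partial_Df(t)\,\mathrm dt=\int_T i(b\cdot\xi)\,\tau(i\xi)\,\Lambda(i\xi)\,\tilde f(\xi)\,\mathrm d\xi. \tag{10}$$

The polynomial $(b\cdot\xi)\tau(i\xi)$ is nonzero on a dense subset of $T$, and $\Lambda(i\xi)$ is continuous. $\square$

## 3 Mixing and identification

In this section we recover the population from $\Lambda$, first with known shocks and then with unknown ones.

### 3.1 Known shocks

**Theorem 11.** *Let all agents have the same known $q$. If the rank condition holds, any market share determines $F$ among all probability distributions on $T$. If it fails, two distinct finitely supported distributions generate the same $\bar\mu(u)$ for every $u$.*

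*Proof.* The function $\gamma(i\xi)$ is analytic on $T$ and equals one at the origin, so it is nonzero on a dense set. Corollary 10 then determines the characteristic function of $F$.

If $\tau=0$ on $T$, then (10) gives $\partial_D\mu_q=0$ in the sense of distributions. Integrating over a unit cube gives

$$\sum_{I\subseteq D}(-1)^{|I|}\mu_q(u+\mathbf 1_I)=0\quad\text{for all }u.$$

Consider the signed measure that puts mass $(-1)^{|I|}$ at each $\mathrm{pr}\,\mathbf 1_I$. Its total mass is zero and its Fourier transform is $\prod_d(1-e^{i\xi_d})$. No coordinate vanishes identically on $T$, since each action is used under $\mu^0$ and avoided under some policy. So the measure is nonzero, and its normalized positive and negative parts are the required distributions. $\square$

The closest results use a known logit kernel: Fox, Kim, Ryan and Bajari (2012) in static choice, and Bunting (2022) for the conditional choice probabilities of dynamic models. Dunker, Hoderlein and Kaido (2022) treat static aggregate demand.

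### 3.2 Unknown shocks

**Assumption 12.** *The rank condition holds, together with one of the following:*

1. *every state is free;*
2. *some state is free, $A(x)$ does not depend on $x$, and only shock distributions that do not depend on $x$ are admitted.*

**Theorem 13.** *Under Assumption 12, consider the populations in which every $q_k$ is analytic and every $F_k$ is normal, possibly degenerate. Any market share determines the population within this class.*

*Within the subclass in which every $F_k$ is a point mass, it suffices to know the market share on an arbitrary nonempty open set of payoffs.*

No bound on the number of segments is imposed, and there is no exceptional set of populations.

When shocks are common to all agents, analyticity can be dropped and tastes can be nonparametric too. Call $F$ *tame* if it is a finite mixture of laws of independent sums $\eta'+\eta''$, where $\eta'$ is normal, possibly degenerate, and the support of $\eta''$ has a bounded polytope as its convex hull. Examples are finitely supported distributions, finite mixtures of normals, and arbitrary distributions whose support is a box.

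**Theorem 14.** *Under Assumption 12, consider the populations with a single $q$ and a tame $F$. Any market share determines both $q$ and $F$ within this class.*

Earlier results on persistent types in dynamic choice rely on individual histories (Heckman and Navarro 2007; Kasahara and Shimotsu 2009; Hu and Shum 2012; Bunting 2022). So does the separation of uncertainty from heterogeneity in Cunha, Heckman and Navarro (2005). Blevins (2014), Norets and Tang (2014) and Buchholz, Shum and Xu (2021) relax the assumption of a known shock distribution, working from individual choice probabilities.

Theorems 13 and 14 use one number per market and leave both distributions unknown. In exchange, payoffs must vary across markets in every direction of $T$, with the population held fixed. To our knowledge both results are new.

### 3.3 Separating the factors

The data reveal $\Lambda$ only on $T$, where the blocks $s_x$ cannot all be positive. We therefore eliminate all states but one by differencing, as in the Darmois–Skitovich theorem (see Kagan, Linnik and Rao 1973). We then continue the resulting identity to large positive $s_x$. There the shocks contribute a growth rate that the admitted tastes cannot imitate.

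Fix a free state $x$, which requires $n\ge2$. List the other states as $y_1,\dots,y_{n-1}$, and let $T_i=\{\xi\in T:\xi_{y_i}=0\}$.

A *grid of level $j$* is given by positive integers $m_1,\dots,m_j$. Its variable $\omega$ consists of a vector $s\in T$ and vectors $\zeta_{i,l}\in T_i$, for $i\le j$ and $l\le m_i$. Its *points* are

$$s^{\mathbf l}=s+\sum_{i\le j}\zeta_{i,l_i},\qquad\mathbf l=(l_1,\dots,l_j).$$

A grid of level zero has the single point $s$. For a grid of level $n-1$ let

$$\mathscr C=\{\omega:s^{\mathbf l}_x>0\text{ for all }\mathbf l\}.$$

This is an open convex cone. Since $x$ is free, each map $\omega\mapsto s_x^{\mathbf l}$ sends $\mathscr C$ onto the open positive orthant.

For $s>0$ in $\mathbb R^{A(x)}$, let $h(s)=\max_{v\in K_x}s\cdot v$. On probability vectors this is the convex conjugate $W_x^*$ that regularizes the problem in Rosaia (2019).

**Lemma 15.**

*(i) The function $h$ is $C^1$, and $\log\gamma_x(ts)=t\,h(s)+o(t)$ as $t\to\infty$.*

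*(ii) Attach two shock distributions at $x$ to each point $\mathbf l$ of a grid of level $n-1$, with functions $h_{\mathbf l}$ and $h'_{\mathbf l}$. Suppose that*

$$\sum_{\mathbf l}(h_{\mathbf l}-h'_{\mathbf l})(s_x^{\mathbf l})$$

*is linear in $\omega$ on a nonempty open convex set $U\subseteq\mathscr C$. If $U=\mathscr C$, or if all the distributions are analytic, then the two distributions at each point are equal.*

*Proof.* (i) A maximizer $v^*$ exists because $K_x$ is a closed subset of the negative orthant. It is unique by strict convexity of $W_x$. Hence $h$ is $C^1$, with $\nabla h(s)=v^*$. Since $K_x$ contains every $v\le v^*$, (7) gives, for $t\geq1$,

$$e^{th(s)}\le\gamma_x(ts)\le t^{|A(x)|}e^{(t-1)h(s)}\gamma_x(s).$$

(ii) Fix $\mathbf l$, drop it from $h_{\mathbf l}$ and $h'_{\mathbf l}$, and let $g=h-h'$. Differentiate the sum, in the sense of distributions, once in $s$ and once in each $\zeta_{i,l_i}$. This annihilates the linear function and the terms of all other points. So on the open convex image $U'$ of $U$ under $\omega\mapsto s_x^{\mathbf l}$,

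$$\partial_{e_0}\partial_{e_1}\cdots\partial_{e_{n-1}}g=0\qquad\text{for all }e_0\in\mathbb R^{A(x)},\ e_i\in V_{x,y_i}. \tag{11}$$

We first show that $g$ is linear on $U'$. Since $x$ is free, we can choose linear coordinates $r_1,r_2,\dots$ in which the hyperplanes among the $V_{x,y_i}$ are distinct coordinate hyperplanes. For $j\ne k$, (11) implies $\partial_j^n\partial_kg=0$. Indeed, use $\partial_k$ for the hyperplane $\{r_j=0\}$ if it occurs, and $\partial_j$ in every other position.

It follows that all derivatives of $\partial_j\partial_kg$ of sufficiently high order vanish, so $\partial_j\partial_kg$ is a polynomial on $U'$. Since $g$ is homogeneous of degree one, this polynomial satisfies Euler's equation of degree $-1$, and is therefore zero. Euler's equation for $\partial_jg$ now reads $r_j\partial_j^2g=0$. Thus $\nabla g$ is locally constant off the coordinate hyperplanes. Being continuous, it equals a constant vector $e$ on $U'$.

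Now consider the $v\in\partial K_x$ for which $\nabla W_x(v)$ is a positive multiple of an element of $U'$. They form a nonempty relatively open subset of $\partial K_x$, which is all of $\partial K_x$ when $U=\mathscr C$. For such $v$,

$$v-e=\nabla h(\nabla W_x(v))-e=\nabla h'(\nabla W_x(v))\in\partial K'_x.$$

Adding multiples of $\mathbf 1$ shows that $W'_x(v-e)=W_x(v)$ on an open set. Under either hypothesis this equality then holds everywhere. Sending every coordinate but $v_a$ to $-\infty$ and using the zero means shows that coordinate $a$ of $e$ is zero. Hence $W_x'=W_x$. $\square$

**Lemma 16.** *For $k$ in a finite set, let $q_k$ be analytic and let $Q_k$ be a real polynomial on $T$ of degree at most two, with $Q_k(0)=0$. Say that $k$ and $k'$ are in the same class if $q_k(\cdot|x)=q_{k'}(\cdot|x)$. If*

$$\sum_kc_k\,e^{Q_k(s)}\gamma_k(s)=0$$

*for $s\in T$ near zero, then the sum over each class vanishes near zero.*

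*Proof.* A *labeling* $\kappa$ of a grid assigns an index $k$ to each point. Its *pattern* records only the class assigned to each point. On a grid of level $j$ define

$$M_\kappa(\omega)=\prod_{\mathbf l}\Big[e^{Q_{\kappa(\mathbf l)}(s^{\mathbf l})}\prod_{y\notin\{y_1,\dots,y_j\}}\gamma_{\kappa(\mathbf l),y}(s_y^{\mathbf l})\Big].$$

We prove the following statement by downward induction on $j$. The lemma is the case $j=0$.

> $(S_j)$ On every grid of level $j$, if $\sum_\kappa c_\kappa M_\kappa=0$ near $\omega=0$, then the sum over the labelings of each pattern vanishes near $\omega=0$.

*Step 1: $(S_{n-1})$ holds.* Only the factors of state $x$ remain. The relation is analytic on the convex set where all $s_x^{\mathbf l}>-c\mathbf 1$, so it holds on $\mathscr C$. Collect its terms as

$$\sum_{(\alpha,Q)}c_{\alpha,Q}\,e^{Q(\omega)}\prod_{\mathbf l}\gamma_{\alpha(\mathbf l),x}(s_x^{\mathbf l})=0.$$

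The sum runs over distinct pairs of a pattern $\alpha$ and a polynomial $Q=Q^{(2)}+Q^{(1)}$, split into its quadratic and linear parts. By Lemma 15(i), along the ray $t\omega$ the function multiplying $c_{\alpha,Q}$ has logarithm

$$t^2Q^{(2)}(\omega)+t\Big[Q^{(1)}(\omega)+\sum_{\mathbf l}h_{\alpha(\mathbf l)}(s_x^{\mathbf l})\Big]+o(t).$$

Suppose that two pairs had the same coefficients of $t^2$ and $t$ on a ball in $\mathscr C$. Lemma 15(ii) would make their patterns equal, and their polynomials would then be equal too. So the coefficients of two distinct pairs coincide only on a closed nowhere dense set.

Choose $\omega$ outside these finitely many sets. If some $c_{\alpha,Q}$ were nonzero, one term would dominate all the others as $t\to\infty$. Hence every $c_{\alpha,Q}$ is zero.

*Step 2: $(S_{j+1})$ implies $(S_j)$.* For $\zeta\in T_{j+1}$, write $\omega+\zeta$ for the result of replacing $s$ by $s+\zeta$. Keep $\omega$ and $\zeta$ in small balls around zero, on which all the functions below are analytic.

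Factor $M_\kappa=Y_\kappa R_\kappa$, where $Y_\kappa$ collects the factors of state $y_{j+1}$. Then $Y_\kappa(\omega+\zeta)=Y_\kappa(\omega)$. For a pattern $\alpha$, let $\mathscr V_\alpha(\omega)$ be the span of the functions $\zeta\mapsto R_\kappa(\omega+\zeta)$ with $\kappa$ of pattern $\alpha$. We claim that these spaces form a direct sum for a dense set of $\omega$.

Let $r_\alpha$ be the largest dimension of $\mathscr V_\alpha(\omega)$ as $\omega$ varies. Choose a set $I_\alpha$ of $r_\alpha$ labelings of pattern $\alpha$ whose functions are independent at some $\omega$. Then

$$\mathcal D_\alpha=\det\big[R_\kappa(\omega+\zeta_l)\big]_{\kappa\in I_\alpha,\ l\le r_\alpha}$$

is not identically zero. Put $I=\bigcup_\alpha I_\alpha$ and

$$\mathcal D=\det\big[R_\kappa(\omega+\zeta_l)\big]_{\kappa\in I,\ l\le|I|}.$$

Up to sign, each term of $\mathcal D$ is a function $M_{\kappa'}$ on the grid of level $j+1$ with $m_{j+1}=|I|$. Two terms have the same pattern exactly when they assign each column to the same set $I_\alpha$. The sum over one pattern is thus, up to sign, a product of the determinants $\mathcal D_\alpha$ on disjoint sets of columns. By analyticity this product is not identically zero. So $(S_{j+1})$ implies that $\mathcal D$ is not identically zero.

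Consequently, for a dense set of $\omega$ the functions $R_\kappa(\omega+\cdot)$, $\kappa\in I$, are independent. At such $\omega$, each $I_\alpha$ indexes a basis of $\mathscr V_\alpha(\omega)$, because $r_\alpha$ is maximal. This proves the claim.

Now suppose that $\sum c_\kappa M_\kappa=0$, and let $Z_\alpha$ be the sum over pattern $\alpha$. The functions $Z_\alpha(\omega+\cdot)$ belong to $\mathscr V_\alpha(\omega)$ and add up to zero. By the claim, $Z_\alpha(\omega)=0$ on a dense set, and hence everywhere near zero. $\square$

*Proof of Theorem 13.* Take two populations with the same market share. List the distinct pairs $(q_k,F_k)$ that occur in either, and let $c_k$ be the difference between their weights in the two populations. Normality gives $\int e^{-s\cdot\eta}F_k(\mathrm d\eta)=e^{Q_k(s)}$, with $Q_k$ as in Lemma 16.

By Corollary 10, $\sum_kc_ke^{Q_k}\gamma_k$ vanishes on $iT$. It is holomorphic near zero, so it also vanishes near zero in $T$. Apply Lemma 16 at each free state in turn. Under either part of Assumption 12, this splits the relation into relations whose terms share the same $q$.

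Dividing by the common factor $\gamma$ leaves $\sum c_ke^{Q_k}=0$, with distinct $Q_k$. This identity extends to all of $T$. Comparing growth along a generic ray gives $c_k=0$.

When all $F_k$ are point masses, market shares are analytic by Lemma 6. Two shares that agree on an open set therefore agree everywhere. $\square$

*Proof of Theorem 14.* Let $(q,F)$ and $(q',F')$ have the same market share. The function $\Phi(s)=\int e^{-s\cdot\eta}F(\mathrm d\eta)$ is entire, and

$$\log\Phi(ts)=t^2a_2(s)+t\,a_1(s)+o(t), \tag{12}$$

where $a_1$ agrees at each $s\in T$ with one of finitely many linear functions. For one component of the mixture this holds because a linear function attains its maximum over a polytope at a vertex. For the mixture, the pair $(a_2,a_1)$ is the lexicographic maximum over components. The same applies to $\Phi'$.

As before, $\gamma\Phi=\gamma'\Phi'$ near zero in $T$. Fix a free state $x$ and take the grid of level $n-1$ with all $m_i=2$. Call $\mathbf l$ even or odd according to the parity of $\sum_il_i$. Take logarithms and form the alternating sum over the grid. The factors of state $y_i$ do not depend on $l_i$, so they cancel. Writing $R(s)=\gamma_x(s_x)\Phi(s)$, and similarly $R'$, we obtain

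$$\prod_{\mathbf l\text{ even}}R(s^{\mathbf l})\prod_{\mathbf l\text{ odd}}R'(s^{\mathbf l})=\prod_{\mathbf l\text{ even}}R'(s^{\mathbf l})\prod_{\mathbf l\text{ odd}}R(s^{\mathbf l}).$$

This identity extends analytically to $\mathscr C$. Take logarithms along a ray and compare coefficients of $t$, using (12) and Lemma 15(i). We find that

$$\sum_{\mathbf l}(-1)^{\sum_il_i}(h-h')(s_x^{\mathbf l})$$

agrees at each $\omega\in\mathscr C$ with one of finitely many linear functions.

The finitely many closed sets on which these agreements hold cover $\mathscr C$, so the union of their interiors is dense. The gradient of the sum is continuous and takes finitely many values on this dense set. It is therefore constant, and the sum is linear on $\mathscr C$.

Lemma 15(ii) gives $q(\cdot|x)=q'(\cdot|x)$. By Assumption 12 we get $q=q'$, and Theorem 11 gives $F=F'$. $\square$

### 3.4 Examples

Consider three standard models.

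1. *Switching costs.* There are $n\ge3$ products, and the state is the last product chosen.
2. *Entry and exit.* The state is $(k,j)$, where $k\in\{0,1\}$ is the last action. The component $j$ takes at least two values and follows an exogenous chain with an irreducible and invertible transition matrix $P$.
3. *Engine replacement* (Rust 1987). The states are $0,\dots,n-1$, with $n\ge7$. For $j=0,1,2$, with probability $\theta_j>0$, keeping the engine leads from $x$ to $\min(x+j,n-1)$ and replacing it leads to $j$.

**Lemma 17.** *Take the transitions $p^\beta$ with $\beta\in(0,1]$, where $p^1=p$. Every state is free in models 1 and 2, and every state $x\ge3$ is free in model 3. In all three models the rank condition holds for $\beta=1$ and for all but finitely many $\beta<1$.*

*Proof.* Under $p^\beta$, the elements of $N$ have the form $w+\psi(x)-\beta p_a(x)\psi$. If no nonzero element of $N$ vanishes outside the blocks $x$ and $y$, then $\xi\mapsto(\xi_x,\xi_y)$ maps $T$ onto $\mathbb R^{A(x)}\times\mathbb R^{A(y)}$. If this holds for all $y\neq x$, then $x$ is free.

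In model 1, vanishing at a third state makes $\psi$ constant, so the element is zero.

In model 3, the replacement action makes $\psi$ constant outside $\{x,y\}$. Normalize this constant to zero, so that $w=\beta\sum_j\theta_j\psi(j)$. Since $n\ge7$, there is a state from which keeping the engine reaches neither $x$ nor $y$. This gives $w=0$. Suppose that $l$ is the smallest state with $\psi(l)\neq0$. The case $l\le2$ contradicts $\sum_j\theta_j\psi(j)=0$, because $x\ge3$. If $l\ge3$, keeping the engine at $l-2$ gives $\psi(l)=0$, unless $\{x,y\}=\{l-2,l\}$. In that case keeping it at $l-1$ does. Hence $\psi=0$.

In model 2, let $e$ and $\alpha$ be arbitrary row vectors indexed by $j$, and let $\rho=\beta\alpha P$. Listing action 1 first, the elements of $T$ are

$$\xi_{(1,j)}=(e_j,\ \rho_j-e_j),\qquad\xi_{(0,j)}=(\alpha_j-e_j,\ e_j-\alpha_j-\rho_j).$$

These are flows of mass zero, and they exhaust $T$ because $\dim T=|D|-n$. Since $P$ is invertible, $(e,\rho)$ is unrestricted. For $x=(1,j)$ it follows that $V_{x,y}=\mathbb R^2$ unless $y=(0,j)$.

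For that $y$, the condition $\xi_y=0$ means $\rho_j=0$ and $e_j=\alpha_j$. Column $j$ of $P$ has a positive off-diagonal entry, so $\alpha_j$ can still take any value. Thus $V_{x,y}$ is a line and $x$ is free. The states $(0,j)$ are symmetric.

For the rank condition let $\beta=1$. Each model has steady states $\mu^1,\mu^2$ carried by disjoint recurrent classes. These come from staying with either of two products, from staying in or out, and from always keeping or always replacing. The left and right kernels of $L_0=L(\mu^1-\mu^2)$ both equal the space $U$ of functions that are constant on each of the two classes. For $L_1=L(\mu^0-\mu^2)$ and nonconstant $\psi\in U$,

$$\psi^\top L_1\psi=\tfrac12\sum_{a,x,y}\mu^0_{a,x}\,p_a(y|x)\big(\psi(x)-\psi(y)\big)^2>0.$$

Decompose $\mathbf 1^\perp=U^\perp\oplus(U\cap\mathbf 1^\perp)$. The matrix $L_0$ is invertible on the first summand, and the compression of $L_1$ to the second is invertible. By the Schur complement formula, $L_0+tL_1$ is invertible on $\mathbf 1^\perp$ for small $t\neq0$. So $\tau\ne0$ at $\mu^1-\mu^2+t(\mu^0-\mu^2)\in T$.

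Finally, project this vector onto the space $T$ of $p^\beta$ and evaluate the corresponding $\tau$. The result is a rational function of $\beta$ that is nonzero at one, so it has finitely many zeros. $\square$

## 4 Observational equivalence

In this section we show that, without restrictions on tastes, transitory and persistent unobservables can replace each other exactly. Tastes now lie in $\mathbb R^D$ and are integrable. For a population define

$$H(v)=\Pr\big(W_x(v_x+\eta_x)\le0\text{ for all }x\big),$$

where the probability is over agents. This is a static object that does not involve the transitions.

We also admit populations with *no shocks*. For these, $W_x(v)=\max_av_a$ and $w(u)=\max_{\mu\in\mathscr M}\mu\cdot u$. We require their tastes to have a density, so that the maximizer is almost surely unique.

**Theorem 18.** *Let two populations have the same $H$, where the second may have no shocks. Then, for every $p$ satisfying Assumption 1 and every $u$, they have the same distribution of optimal average payoffs across agents and the same aggregate outcome.*

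*Proof.* Suppose first that both have shocks. Applying (2) to $\Psi(u-\eta,z)$ and averaging over agents gives

$$\int\mathrm E\,\Psi(u,z(u+\eta))\,\mathrm du=\iint H(u-Bz)\,\Delta(\partial_u)\Psi(u,z)\,\mathrm du\,\mathrm dz. \tag{13}$$

So $H$ determines the law of $z(u+\eta)$ for almost every $u$, and by continuity for every $u$. Differentiating $\mathrm E\,w(u+\eta)$ gives $\bar\mu(u)$.

If the second population has no shocks, give it logit shocks whose scale tends to zero. Its function $H$ converges locally in $L^1$. Its function $w$ converges uniformly, by the minimum formula in Lemma 6 and linear programming duality.

By (13), its measures on pairs $(u,z)$ converge vaguely to that of the first population. All these measures have the same marginal in $u$, so no mass escapes in $z$. We may therefore use test functions of $(u,w)$ alone, and the conclusion follows as before. $\square$

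### 4.1 The logit model

**Corollary 19.** *Let $(g_x)$ and $(g_{a,x})$ be independent standard Gumbel variables. The conclusion of Theorem 18 holds for the following two populations:*

1. *agents with logit shocks and tastes $\eta_{a,x}=g_x$;*
2. *agents with no shocks and tastes $\eta_{a,x}=g_{a,x}$.*

*Proof.* In both cases $H(v)=\exp(-\sum_{a,x}e^{v_{a,x}})$. $\square$

Agents in the first population choose every action infinitely often, while agents in the second follow deterministic policies. Their aggregate outcomes nevertheless coincide, whatever the payoffs and transitions.

On the directed square lattice, the analogous identity is Comets' relation between Gumbel last passage percolation and the log-gamma polymer, recorded by Corwin (2023). That setting is acyclic and admits a recursion. Corollary 19 allows cycles and stochastic transitions.

### 4.2 Arbitrary shocks

**Theorem 20.** *Let $q$ and $q'$ satisfy Assumption 2, except that $q'$ may have no shocks. There are taste distributions $F$ and $F'$, with smooth positive densities and exponentially decaying tails, such that $(q,F)$ and $(q',F')$ have the same aggregate outcome for every $u$ and every $p$ satisfying Assumption 1.*

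*Proof.* Let $G$ and $G'$ be the associated distributions, with $G'(\phi)=\phi(0)$ when there are no shocks. Let $\rho$ be the density proportional to $\exp(-\sqrt{1+\delta^2\|\eta\|_2^2})$, and define

$$f(\eta)=G'\big(\rho(\eta+\cdot)\big),\qquad f'(\eta)=G\big(\rho(\eta+\cdot)\big).$$

There is a constant $C_1$, independent of $\delta$, such that

$$|\partial_I\rho(\eta+y)|\le C_1\delta^{|I|}e^{\delta|y|}\rho(\eta).$$

By (5), $f/\rho$ and $f'/\rho$ tend to one uniformly as $\delta\to0$. The derivative terms in (5) integrate to zero in $\eta$. So for small $\delta$, both $f$ and $f'$ are probability densities of the required kind.

For a smooth $\phi$ that decays exponentially together with its derivatives, (5) and (6) give

$$\int_K\phi=G_y\Big(\int_{r\le0}\phi(r+y)\,\mathrm dr\Big),$$

where the subscript indicates the variable on which $G$ acts. The population $(q,f)$ therefore has

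$$H(v)=\int_Kf(y-v)\,\mathrm dy=G_yG'_{y'}\Big(\int_{r\le0}\rho(r+y+y'-v)\,\mathrm dr\Big).$$

By Fubini's theorem this expression is symmetric in $G$ and $G'$. So $(q',f')$ has the same $H$, and Theorem 18 applies. $\square$

Hence aggregate demand separates shocks from tastes when tastes are discrete, normal or, more generally, tame. It cannot do so in general once exponential tails are admitted.
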